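# Wasserstein-Fisher-Rao descent-ascent can converge to a non-equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed Nash equilibria of continuous zero-sum games are often computed with particles whose positions and weights both follow gradient descent-ascent. The mean-field limit is the Wasserstein-Fisher-Rao descent-ascent flow. Good strategies gain mass exponentially fast, so one expects any limit of this flow from a full-support initialization to be an equilibrium. We show that this depends on the smoothness of the loss, and that the threshold is the dimension $d$. It holds for $C^{d-1,1}$ losses. For every $d\ge3$, every $s<d$ and all learning rates, we construct a $C^s$ game on the torus whose flow converges from the uniform measures to a pair with Nikaido-Isoda error $2$. The $C^s$ norm is bounded independently of the rates. Hence an arbitrarily weak transport term can destroy the convergence of averaged mirror descent, and the finite horizon in the guarantee of Domingo-Enrich et al. (2020) cannot be removed.

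## 1 Introduction

A continuous zero-sum game on compact strategy spaces always has a mixed Nash equilibrium (MNE). Domingo-Enrich, Jelassi, Mensch, Rotskoff and Bruna (2020) studied two mean-field dynamics for finding one. For Langevin descent-ascent, they proved that the only possible limit is the entropy-regularized equilibrium. To reach exact equilibria they proposed the Wasserstein-Fisher-Rao (WFR) flow, which transports particles at rate $\gamma$ and reweights them at rate $\alpha$. For losses with a Lipschitz gradient and small $\gamma/\alpha$, they proved that its time average is an approximate MNE at the time $t_0=(\alpha\gamma)^{-1/2}$.

Two improvements suggest themselves. The guarantee might persist after $t_0$, as it does for $\gamma=0$. Also, the WFR flow might have only correct limits, as the Langevin flow does. The second statement is known in convex minimization under a Morse-Sard condition that is usually regarded as technical. We show that both statements are false under the assumptions of that paper.

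**Contributions.**

- For $d\ge3$ and any $s<d$, we construct a $C^s$ game whose WFR flow converges from the uniform initialization to a non-equilibrium. The limiting error does not depend on $\gamma/\alpha$.
- We show that this is sharp. It cannot happen for $C^{d-1,1}$ losses, nor with convergence at rate $o(t^{-1/2})$.
- We give $C^\infty$ games with bounded $C^s$ norm whose flow eventually stays in an arbitrarily small neighborhood of a non-equilibrium.

## 2 Related work

**Mean-field dynamics for games.** Hsieh et al. (2019) analyzed mirror descent on measures, which is the case $\gamma=0$. Wang and Chizat (2022) proved local exponential convergence of a proximal discretization of the WFR flow near nondegenerate sparse equilibria. The Langevin flow is locally stable (Seo et al., 2026) but can oscillate forever (Mourrat and Pillaud-Vivien, 2026). Our failure is of a different kind, since the flow does converge.

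**Optimality of limits.** Chizat and Bach (2018) introduced the argument that a convergent, well-initialized mean-field gradient flow has an optimal limit. It traps mass in a sublevel set bounded by a regular level. Chizat (2019, Theorem 2.2) gives the WFR version, assuming $d$ derivatives in order to apply Sard's theorem. Wojtowytsch (2020) and Petit et al. (2026) assume the existence of regular values. Our Theorem 1(i) is this argument applied to games. These works give no flow for which the conclusion fails.

**Failure of Sard's theorem.** Whitney (1935) found a function that is not constant on a connected set of critical points. Hurley (1995) gave a gradient flow with chain recurrent points that are not equilibria. We use both ideas: a self-similar function, and small perturbations that move a point uphill. Our setting requires two more things. The perturbation must remove every particle from around the global minimum, and the game must generate that perturbation itself. For the latter we use the periodic Volterra lattice and its classical conserved quantities (see Kac and van Moerbeke, 1975).

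## 3 Problem setup and mean-field dynamics

**Notation.** For non-integer $s$, $C^s$ is the Hölder space. The space $C^{k,1}$ consists of functions with Lipschitz $k$-th derivatives. "Smooth" means $C^\infty$. We write $\mathcal W_1$ for the 1-Wasserstein distance and $|B|$ for the volume of $B$.

**Assumption 1.** The strategy spaces $\mathcal X,\mathcal Y$ are compact Riemannian manifolds without boundary, of dimensions $d_x,d_y$. The loss $\ell:\mathcal X\times\mathcal Y\to\mathbb R$ has a Lipschitz gradient.

This is the standing assumption of Domingo-Enrich et al. Let $\mathcal L(\mu,\nu)=\iint\ell\,d\mu\,d\nu$. The Nikaido-Isoda error
$$\mathrm{NI}(\mu,\nu)=\max_y\mathcal L(\mu,\delta_y)-\min_x\mathcal L(\delta_x,\nu)$$
is Lipschitz for $\mathcal W_1$ and vanishes exactly at the MNE.

With $V_t=\int\ell(\cdot,y)\,d\nu_t(y)$ and $\tilde V_t=\int\ell(x,\cdot)\,d\mu_t(x)$, the WFR flow is
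$$\begin{aligned}\partial_t\mu_t&=\gamma\nabla\cdot(\mu_t\nabla V_t)-\alpha\mu_t\big(V_t-\mathcal L(\mu_t,\nu_t)\big),\\ \partial_t\nu_t&=-\gamma\nabla\cdot(\nu_t\nabla\tilde V_t)+\alpha\nu_t\big(\tilde V_t-\mathcal L(\mu_t,\nu_t)\big).\end{aligned}\tag{1}$$
As in Domingo-Enrich et al. (2020, App. F), we solve it along characteristics. Particles follow $\dot X_t=-\gamma\nabla V_t(X_t)$ with $X_0=\mathrm{id}$, and
$$\mu_t=(X_t)_\#\Big(e^{-\alpha\int_0^t[V_u(X_u)-\mathcal L(\mu_u,\nu_u)]\,du}\mu_0\Big),\tag{2}$$
and likewise for $\nu_t$. Positions and log-weights solve an ODE that is locally Lipschitz in the uniform norm, and their speeds are bounded. The solution is therefore unique and global. We write $\bar\mu_t=\frac1t\int_0^t\mu_u\,du$, and similarly $\bar\nu_t$.

## 4 Convergence analysis

### 4.1 When limits are equilibria

**Theorem 1.** *Suppose that Assumption 1 holds, that $\alpha,\gamma>0$, and that the solution of (1) converges weakly to $(\mu_\infty,\nu_\infty)$. The limit is an MNE in each of the following cases.*

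*(i) $\mu_0,\nu_0$ have full support and $\ell\in C^{d-1,1}$, where $d=\max(d_x,d_y,2)$.*

*(ii) $\mu_0,\nu_0$ have densities bounded away from zero, and $\mathcal W_1(\mu_t,\mu_\infty)+\mathcal W_1(\nu_t,\nu_\infty)=o(t^{-1/2})$.*

The proof is in Appendix A. In dimensions one and two, (i) requires no regularity beyond Assumption 1.

### 4.2 Convergence to a non-equilibrium

Our main result shows that the smoothness exponent in (i) cannot be lowered.

**Theorem 2.** *Let $d\ge3$ and $2\le s<d$. There is a constant $C_{d,s}$ such that, for all $\alpha,\gamma>0$, there are a loss $\ell$ on $\mathbb T^d\times\mathbb T^d$ and a point $x^\circ$ with the following properties.*

- *$\|\ell\|_{C^s}\le C_{d,s}$ and $\ell(x,y)=-\ell(y,x)$.*
- *The solution of (1) started from the uniform measures converges weakly to $(\delta_{x^\circ},\delta_{x^\circ})$.*
- *$\mathrm{NI}(\delta_{x^\circ},\delta_{x^\circ})=2$.*

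*In particular, $\mathrm{NI}(\mu_t,\nu_t)\to2$ and $\mathrm{NI}(\bar\mu_t,\bar\nu_t)\to2$.*

The proof is in Appendices B and C. These games satisfy all hypotheses of Theorem 2 of Domingo-Enrich et al., with constants independent of $\gamma/\alpha$. So for any $\varepsilon>0$ and small enough $\gamma/\alpha$, a single trajectory satisfies
$$\mathrm{NI}(\bar\mu_{t_0},\bar\nu_{t_0})\le\varepsilon\qquad\text{and}\qquad\lim_{t\to\infty}\mathrm{NI}(\bar\mu_t,\bar\nu_t)=2 .$$
For the same game with $\gamma=0$, their Appendix D gives an averaged error $O(\log t/t)$. Since the iterates themselves converge, no averaging scheme that forgets bounded time intervals repairs the failure.

### 4.3 Infinitely differentiable losses

A smooth loss cannot produce a wrong limit, but it can come arbitrarily close to doing so.

**Theorem 3.** *Let $d,s,\alpha,\gamma$ be as in Theorem 2 and let $\varepsilon>0$. There are a smooth loss with $\|\ell\|_{C^s}\le C_{d,s}$ and a point $x^\circ$ with $\mathrm{NI}(\delta_{x^\circ},\delta_{x^\circ})\ge2$ such that the solution started from the uniform measures satisfies $\mu_t=\nu_t$ and $\mathcal W_1(\mu_t,\delta_{x^\circ})\le\varepsilon$ for all large $t$.*

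The proof is in Appendix D. Thus bounds on fewer than $d$ derivatives cannot certify that a trajectory which stays in a small neighborhood is close to equilibrium.

## 5 Overview of the example

In the limit, each player faces a potential $\Phi$ with $\Phi(x^\circ)=0$ and $\min\Phi=-1$. We call the region around the minimum the *pit*. Particles in the pit gain mass exponentially fast. We arrange that no particle stays there long.

**The pump.** The side of the pit is a self-similar staircase. At scale $n$ it contains $N^n$ small slanted boxes. The exit of each box is higher than its entrance, and gradient descent leads from each exit to the next entrance. A small perturbation lifts a particle across one box, as a canal lock would. A sequence of such perturbations gathers the whole pit and carries it to a high reservoir. The boxes have width of order $N^{-n/d}$ and lift of order $N^{-n}$, up to factors $C^n$. For large $N$, this is compatible with $C^s$ regularity whenever $s<d$.

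**The clock.** The opponent supplies the perturbations. Near $x^\circ$ we place blocks of strategies, each forming a cyclic game like rock-paper-scissors. Mass travels around block $n$ and operates the pump at scale $n$. Each block is slightly better than the previous one and eventually replaces it. The blocks shrink to $x^\circ$, so the measures converge although the pumping goes on forever. An initial *guard* strategy penalizes the pit until the first block takes over.

## 6 Conclusions and future work

The smoothness exponent that makes all limits of WFR descent-ascent correct equals the dimension. Below it, transport can defeat reweighting at any ratio $\gamma/\alpha>0$.

Our game depends on this ratio, and the proof uses the symmetry between the players. We do not know whether a wrong limit can attract an open set of initial pairs of densities. The clock relies on the cyclic behavior of games, so the example says nothing about convex minimization.

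## References

- S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. AMS* 117, 1993.
- L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. arXiv:1907.10300, 2019.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff, J. Bruna. A mean-field analysis of two-player zero-sum games. *NeurIPS*, 2020. arXiv:2002.06277.
- Y.-P. Hsieh, C. Liu, V. Cevher. Finding mixed Nash equilibria of generative adversarial networks. *ICML*, 2019.
- M. Hurley. Chain recurrence, semiflows, and gradients. *J. Dynam. Differential Equations* 7, 1995.
- M. Kac, P. van Moerbeke. On an explicitly soluble system of nonlinear differential equations related to certain Toda lattices. *Adv. Math.* 16, 1975.
- J.-C. Mourrat, L. Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.
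- R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
- G. Seo, M. Shin, P. Monmarché, B. Choi. Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564, 2026.
- G. Wang, L. Chizat. An exponentially converging particle method for the mixed Nash equilibrium of continuous games. arXiv:2211.01280, 2022.
- H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
- S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.

## A Proof of Theorem 1

Let $V=\int\ell(\cdot,y)\,d\nu_\infty$. By symmetry between the players, it suffices to exclude $g:=\mathcal L(\mu_\infty,\nu_\infty)-\min V>0$. Suppose that $g>0$. We have $V_t\to V$ in $C^1$. By (2), at large times every particle in $\{V\le\min V+g/2\}$ gains weight at rate at least $\alpha g/4$.

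(i) The critical values of a $C^{k-1,1}$ function on a manifold of dimension $k\ge2$ have measure zero (Bates, 1993). In dimension one, the classical Sard theorem applies. So $V$ has a regular value $v\in(\min V,\min V+g/2)$. At large times $\nabla V\cdot\nabla V_t>0$ on $\{V=v\}$, and no particle leaves $\{V<v\}$. This set has positive mass, which then grows exponentially. This is a contradiction.

(ii) Let $\delta_t=\|\nabla V_t-\nabla V\|_\infty=o(t^{-1/2})$. Then
$$\tfrac{d}{dt}V(X_t)\le\gamma\big(\delta_t|\nabla V|-|\nabla V|^2\big)\le\gamma\delta_t^2/4.$$
The homeomorphism $X_t$ is $e^{Ct}$-Lipschitz and all weights are at least $e^{-Ct}$. Hence $\mu_t(\{V<\min V+g/4\})\ge ce^{-C't}$.

For fixed $k>1$ we have $\int_t^{kt}\delta_u^2\,du\to0$. So for large $t$ these particles stay in $\{V\le\min V+g/2\}$ until time $kt$. This gives $1\ge ce^{-C't+\alpha g(k-1)t/4}$ for all large $t$, which is false if $k$ is large. ∎

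## B Construction of the pump

By increasing $s$, we may assume that $s\in(2,d)$ is not an integer. From now on, constants $C$ depend only on $d$ and $s$.

**Proposition 1.** *There are a closed ball $\Omega\subset\mathbb R^d$, disjoint compact sets $P,O\subset\Omega$, an integer $N$, and $C^s$ functions $V$ and $W_{n,i}$ ($n\ge1$, $0\le i\le N^n+1$) with the following properties. Put $\lambda=N^{-1/d}/100$.*

*(a) $V\le1$, $\min V=-1$, and $V=1$ outside $P$. Each $W_{n,i}$ is supported in $\Omega$, with $\|W_{n,i}\|_{C^s}\le C$ and $\|W_{n,i}\|_\infty\le\min(1/2,C\lambda^{sn})$.*

*(b) Let $\gamma>0$, and let $\theta_{n,i}(t)\ge0$ be continuous with $\sum\theta_{n,i}\le1$. No solution of*
$$\dot x=-\gamma\nabla\Big(V+\sum\theta_{n,i}(t)W_{n,i}\Big)(x)\tag{3}$$
*leaves $O$.*

*(c) For each $n$ and $\gamma$ there are $\varepsilon_n,\tau_n>0$ such that the following holds, with $m=N^n$. Let $t_0<t_0'<t_1<\dots<t_{m+1}<t_{m+1}'$ satisfy $t_i'-t_i\ge\tau_n$. Suppose that*
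$$\theta_{n,i}\ge1-2\varepsilon_n\ \text{ on }[t_i,t_i'],\qquad\theta_{n,i}+\theta_{n,i+1}\ge1-2\varepsilon_n\ \text{ on }[t_i',t_{i+1}].$$
*Then every solution of (3) with $x(t_0)\in P$ has $x(t_{m+1}')\in O$.*

### B.1 Preliminaries

An *orbit* of $f$ is a solution of $\dot x=-\nabla f(x)$. A *sink* is a nondegenerate local minimum. Curves are piecewise $C^1$. We call $h(x)=x_d$ the height.

**Lemma 1.** *Let $f$ be smooth, and let $\Gamma$ be a smooth embedded arc from $p$ to $p'$ with $f(p')<f(p)$. Suppose that near both ends $-\nabla f$ is a positive multiple of the tangent of $\Gamma$. Then $\Gamma$ is a piece of an orbit of a smooth $\tilde f$, where $\tilde f-f$ is supported arbitrarily near a compact subarc of $\Gamma\setminus\{p,p'\}$. If $f$ has negative derivative along $\Gamma$, we can take $\tilde f$ with the same critical points as $f$.*

*Proof.* Use tubular coordinates $(u,z)$ given by arclength and an orthonormal normal frame. Choose $k(u)$ with $k'<0$ that equals $f(u,0)$ near the ends. With a cutoff $\chi$ equal to $1$ near $0$ and a small $\xi>0$, put
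$$\tilde f=f+\chi(z/\xi)\big(k(u)-f(u,0)-\nabla_zf(u,0)\cdot z\big).$$
The bracket vanishes for $u$ near the ends. On $\Gamma$ we have $\tilde f=k$ and $\nabla_z\tilde f=0$, which proves the first claim. For the second, take $k=f(\cdot,0)$. Then $\partial_u\tilde f=\partial_uf+O(\xi)<0$ in the tube. ∎

**Lemma 2.** *Let $o$ be a sink of a smooth $f$, and let $O'$ be a neighborhood of $o$. Let $K$ be a compact set whose orbits converge to $o$, and let $\mathcal U$ be an open set containing $o$ and these orbits. There are $\varepsilon,\tau>0$ such that every curve which starts within $\varepsilon$ of $K$, and satisfies $|\dot x+\nabla f(x)|\le\varepsilon$ while in $\mathcal U$, lies in $O'$ from time $\tau$ on.*

*Proof.* On the boundary of a small ball $B\subset O'\cap\mathcal U$ centered at $o$, the field $-\nabla f$ points strictly inward. So such curves cannot leave $B$ when $\varepsilon$ is small. By compactness, all orbits from $K$ lie in the concentric half ball at some common time $\tau$. Apply Gronwall's inequality on $[0,\tau]$. ∎

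A *well* of depth $A$ at $c$ is a function $\omega(|x-c|)$, where $\omega$ is smooth, nondecreasing and eventually zero, and $\omega(t)=-A+kt^2/2$ on $[0,2/k]$ for some $k>0$. Its support can be made arbitrarily small. The sum of $h$ and this well has a sink at $c-e_d/k$, which attracts every point vertically above $c$.

Define a slanted box, with an entrance $p$ on its upper face and an exit $q$ on its lower face:
$$D=\{x:\ |x_j|<1\text{ for }j<d,\ |x_d-4x_1|<1\},\qquad p=(-\tfrac12,0,\dots,0,-1),\qquad q=-p.$$
Note that $h(q)=1>-1=h(p)$. Let $c=q+e_d\in D$.

**Lemma 3.** *There is $w\in C_c^\infty(D)$ that coincides with a well at $c$ near the segment $[q,c]$, such that the orbit of $h+w$ from $p$ stays in $\bar D$ and converges to a sink $o$ in the interior of this segment.*

*Proof.* Add to $h$ a well of depth $4$ at $c$, supported in $D$. At a point $c'$ slightly above $c$, the sum is less than $h(p)$. Join $p$ to $c'$ by an arc in $D\cup\{p\}$ that avoids $[q,c')$ and points vertically downward near both ends. Apply Lemma 1. ∎

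### B.2 The staircase

Let $\kappa=3/(N-1)$. Since $s<d$, we can take $N$ so large that $\kappa\le\lambda^s/2$. We also take $\kappa\le1/100$, and smaller than a constant fixed in B.4 that depends only on $d$.

The box $D$ contains a cube of side $1/4$ and lies in a cube of side $10$. So there are maps $S_j(x)=\lambda x+b_j$, $1\le j\le N$, such that the sets $S_j\bar D$ are disjoint and lie in $D$.

**Lemma 4.** *There are $g\in C_c^\infty(D)$ and numbers $z_j$ such that:*

1. *$h+g$ has no critical point;*
2. *$(h+g)\circ S_j=z_j+\kappa h$ near $\bar D$;*
3. *orbits of $h+g$ in $\bar D\setminus\bigcup_jS_jD$ lead from $p$ to $S_1p$, from $S_jq$ to $S_{j+1}p$ for $j<N$, and from $S_Nq$ to $q$.*

*Proof.* We first build a model with thin boxes. Let $z_j=-\frac32+(j-1)\kappa$ and
$$A_j(x)=\tfrac{z_j}4e_1+z_je_d+\big(\tfrac\kappa{10}x_1,\dots,\tfrac\kappa{10}x_{d-1},\kappa x_d\big).$$
The boxes $A_j\bar D$ lie in $D$ and have disjoint $x_1$-ranges.

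In each of the pairs $(p,A_1p)$, $(A_jq,A_{j+1}p)$ and $(A_Nq,q)$, the second point has larger $x_1$ and smaller $x_d$. Join each pair by a smooth arc in the $(x_1,x_d)$-plane, vertical near its ends, with $\dot x_1\ge0$ and $\dot x_d<0$. The linear forms defining the slanted faces of $D$ and $A_jD$ strictly decrease along these arcs. So, except at their endpoints, the arcs lie in $D$ and avoid the closed boxes. They are pairwise disjoint.

Next, deform $A_j$ into $S_j$ through affine maps with positive diagonal linear part, keeping the images of $\bar D$ disjoint and inside $D$. To do so, shrink the boxes about their centers, move and reshape them without collisions, and expand them. Cutting off the velocity field of this motion and integrating gives a diffeomorphism $\Psi$, compactly supported in $D$, with $\Psi\circ A_j=S_j$ near $\bar D$.

The function $h\circ\Psi^{-1}$ satisfies 1 and 2. It has negative derivative along the images of the arcs. Near their ends, both these images and its gradient are vertical. Applying the second part of Lemma 1 to each image gives 3 and preserves 1 and 2. ∎

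By property 1, $h+g$ attains its extrema over $\bar D$ on $\partial D$. Hence $|g|\le10$.

We now place $D$ on the side of a pit. Choose $R$ such that $B(0,R)$ contains the $1$-neighborhood of $D$, and define $F_0$ in three steps.

- Start from $x_d+\beta(|x|)$, where $\beta$ is smooth, $\beta=0$ on $[0,R]$, $\beta''>0$ beyond $R$, and $\beta'\to\infty$. This convex function has a single critical point, a sink $x^*$ with value at most $-R$.
- Compose with a smooth nondecreasing function that is the identity on $(-\infty,R]$ and constant on $[R+1,\infty)$.
- Add a well of depth $1/8$ at $q-e_d/4$, whose support has radius at most $1/8$ and avoids $\bar D$.

Then $F_0=h$ near $\bar D$, and $F_0$ equals a constant $\bar F$ outside a closed ball $\Omega$. On the support of the well, $F_0\ge1/2$. So $x^*$ is the only critical point in $\{F_0\le1/4\}$. The orbit from $q$ descends vertically to the sink $o_\infty$ of the well. Let $O$ be a small closed ball centered at $o_\infty$, disjoint from $\bar D$, on which $F_0>1/4$ and which orbits of $F_0$ cannot leave.

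For a word $J=(j_1,\dots,j_n)$ and $\varphi\in C_c^\infty(D)$, put $S_J=S_{j_1}\circ\dots\circ S_{j_n}$ and $\varphi_J=\kappa^n\varphi\circ S_J^{-1}$. Distinct words of length $n$ give disjoint supports. So for any set of such words,
$$\Big\|\sum\varphi_J\Big\|_\infty\le\kappa^n\|\varphi\|_\infty,\qquad\Big\|\sum\varphi_J\Big\|_{C^s}\le2(\kappa\lambda^{-s})^n\|\varphi\|_{C^s}\le2^{1-n}\|\varphi\|_{C^s}.\tag{4}$$
Define
$$F_n=F_0+\sum_{0\le|J|<n}g_J,\qquad F=\lim_nF_n,\qquad P=\{F\le0\}.$$
These functions are uniformly bounded in $C^s$, and $\|F-F_n\|_\infty\le11\kappa^n$. In particular, $P\subset\{F_n\le1/4\}$ for $n\ge1$.

On $\bar D$ we have $F_{n+1}\circ S_j=z_j+\kappa F_n$. List the words of length $n$ lexicographically as $J_1,\dots,J_m$. Induction from Lemma 4 gives:

- **(P1)** $F_n$ has no critical point in $\bar D$, so $x^*$ is its only critical point in $\{F_n\le1/4\}$.
- **(P2)** $F_n\circ S_{J_i}-\kappa^nh$ is constant near $\bar D$.
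- **(P3)** Orbits of $F_n$ in $\bar D\setminus\bigcup_iS_{J_i}D$ lead from $p$ to $S_{J_1}p$, from $S_{J_i}q$ to $S_{J_{i+1}}p$, and from $S_{J_m}q$ to $q$.

### B.3 Emptying the pit

Fix $n\ge1$ and define
$$E_i=F_n+\sum_{k\ge i}w_{J_k}\qquad(1\le i\le m+1).$$
Then $E_i$ has the sink $o_i=S_{J_i}o$ for $i\le m$, and $E_{m+1}$ has the sink $o_{m+1}=o_\infty$.

We also need a potential that gathers the pit at $o_1$. By (P2) and (P3), $F_n(o_1)\le-1+3\kappa^n<-1/2$. The open set $\{F_n<-1/2\}$ is connected by (P1), since each component contains a local minimum. Choose a diffeomorphism $\Theta$, compactly supported in this set, with $\Theta(o_1)=x^*$. Put $E_0=F_n\circ\Theta$. The only critical point of $E_0$ in the compact set $\{E_0\le1/4\}=\{F_n\le1/4\}$ is the sink $o_1$. So all orbits of $E_0$ from $P$ converge to $o_1$.

**Lemma 5.** *There are $\varepsilon,\tau>0$ with the following property. Let $t_0<t_0'<\dots<t_{m+1}<t'_{m+1}$ satisfy $t_i'-t_i\ge\tau$. Suppose that $x(t_0)\in P$, and that $-\dot x$ is within $\varepsilon$ of $\nabla E_i(x)$ on $[t_i,t_i']$ and within $\varepsilon$ of the segment $[\nabla E_i(x),\nabla E_{i+1}(x)]$ on $[t_i',t_{i+1}]$. Then $x(t_{m+1}')\in O$.*

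*Proof.* Put $O_{m+1}=O$. For $i=m,\dots,1$ we find a neighborhood $O_i$ of $o_i$ such that $x(t_i')\in O_i$ implies $x(t_{i+1}')\in O_{i+1}$, provided that $\varepsilon$ is small and $\tau$ is large.

By (P3), Lemma 3 and the choice of $F_0$, the orbit of $E_{i+1}$ from $S_{J_i}q$ converges to $o_{i+1}$. This orbit and its limit avoid the support of $E_i-E_{i+1}=w_{J_i}$. Lemma 2 therefore gives a neighborhood $O'$ of $S_{J_i}q$ and a time $\tau'$ with the following property. If $x$ visits $O'$ at a time $t\ge t_i'$, then it lies in $O_{i+1}$ on $[t+\tau',t_{i+1}']$. It remains to make $x$ visit $O'$ no later than a bounded time after $t_{i+1}$.

Rescale space by $S_{J_i}^{-1}$ and time by $\kappa^n\lambda^{-2n}$. By (P2) and Lemma 3, near $[q,c]$ and during $[t_i',t_{i+1}']$ the curve satisfies
$$\dot x=-e_d-k(t)(x-c)+r(t),\qquad|r|\le\varepsilon':=\varepsilon(\lambda/\kappa)^n .$$
Here $k\ge0$ is bounded, and $k=0$ after $t_{i+1}$. Let $\varrho$ be the distance to the vertical line through $q$. Consider the truncated cone
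$$\mathcal C=\{1\le h\le2,\ \varrho\le\xi(3-h)\}.$$
Choose $\xi\le1$ so small that the equation above holds near $\mathcal C$ and the base $\mathcal C\cap\{h=1\}$ lies in $S_{J_i}^{-1}O'$.

On the top face, $\dot h\le-1+\varepsilon'$. On the lateral face,
$$\tfrac d{dt}\big(\varrho-\xi(3-h)\big)\le-k\xi(3-h)+\xi\big(-1+k(2-h)\big)+2\varepsilon'=-\xi(1+k)+2\varepsilon'.$$
For $\varepsilon'<\xi/2$, the curve can thus leave $\mathcal C$ only through its base. After $t_{i+1}$ we have $\dot h\le-1/2$ in $\mathcal C$, so the curve reaches the base within rescaled time $2$ if it has not already done so. We take $O_i=S_{J_i}(\operatorname{int}\mathcal C)$.

Finally, choose a ball in $O_1$ centered at $o_1$ on whose boundary both $-\nabla E_0$ and $-\nabla E_1$ point strictly inward. By Lemma 2 with $K=P$, the curve is in this ball at time $t_0'$. For small $\varepsilon$ it stays there until $t_1'$. Only finitely many conditions have been imposed on $\varepsilon$ and $\tau$. ∎

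### B.4 Proof of Proposition 1

Fix a smooth nondecreasing $\psi$ with $\psi=-1$ on $(-\infty,-1/2]$ and $\psi=1$ on $[0,\infty)$. With the functions $E_i$ of level $n$, put
$$V=\psi\circ F,\qquad W_{n,i}=\psi\circ E_i-\psi\circ F+\delta_n(E_i-\bar F).$$
Here $\delta_n>0$ is so small that the last term has $C^s$ norm at most $\kappa^n$ for all $i$.

(a) We have $\psi\circ E_0=\psi\circ F_n$, so no bound on $\Theta$ is needed. By (4), the functions $F$, $F_n$ and $E_i$ ($i\ge1$) are uniformly bounded in $C^s$. Hence $\|W_{n,i}\|_{C^s}\le C$. Also $\|W_{n,i}\|_\infty\le C_0\kappa^n$, where $C_0=\|\psi'\|_\infty(11+\|w\|_\infty)+1$ does not depend on $N$. We require $\kappa\le1/(2C_0)$. The claims about $V$ are immediate.

(b) Near $O$, the velocity in (3) is a nonnegative multiple of $-\nabla F_0$.

(c) We have $\nabla(V+W_{n,i})=(\psi'(E_i)+\delta_n)\nabla E_i$. So on $[t_i,t_i']$ and $[t_i',t_{i+1}]$,
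$$\dot x=-\gamma\big(a(t)\nabla E_i+a'(t)\nabla E_{i+1}\big)+r,\qquad|r|\le C\gamma\varepsilon_n,$$
with $a,a'\ge0$, $a+a'\ge\delta_n$, and $a'=0$ on $[t_i,t_i']$. Reparametrize time at rate $\gamma(a+a')$. Lemma 5 applies if $C\varepsilon_n/\delta_n\le\varepsilon$ and $\gamma\delta_n\tau_n\ge\tau$. ∎

## C Proof of Theorem 2

### C.1 The clock

For probability vectors $r$ indexed by $\mathbb Z/M$, define the zones
$$\mathcal V_i=\{r_i\ge1-\varepsilon\},\qquad\mathcal E_i=\{r_i+r_{i+1}\ge1-\varepsilon/4\}\setminus(\mathcal V_i\cup\mathcal V_{i+1}).$$

**Lemma 6.** *Let $M\ge5$ be odd, $L>0$ and $0<\varepsilon\le1/8$. There are a positive probability vector $r^0$ and a number $\Delta>0$ such that the following holds for every $a>0$. Let $r(t)$ be a $C^1$ curve of positive probability vectors with $r(0)=r^0$ and*
$$\tfrac d{dt}\log r_i=b(t)(r_{i-1}-r_{i+1})+\xi_i(t),\qquad\int\max_i|\xi_i|\,dt\le L.$$
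*Let $I$ be an interval on which $a/2\le b\le a$ and $\max_i|\xi_i|\le a\varepsilon/8$.*

*(a) During $I$, the curve passes through $\dots,\mathcal V_i,\mathcal E_i,\mathcal V_{i+1},\dots$ in cyclic order. Each complete visit to $\mathcal V_i$ lasts at least $1/(2a)$. The curve makes at least two turns in any subinterval of length $\Delta/a$.*

*(b) For every $i$, $\int_Ir_i\,dt\le(2|I|+\Delta/a)/M$.*

*Proof.* Summing the equations gives $\prod_ir_i(t)\ge\pi:=e^{-ML}\prod_ir_i^0$. Hence $r_i\ge\pi$.

Let $Q$ be the sum of $r_ir_j$ over pairs of distinct non-adjacent sites, so that $2Q=(\sum r_i)^2-\sum r_i^2-2\sum r_ir_{i+1}$. The terms containing $b$ cancel in $\dot Q$, because $\sum r_i(r_{i-1}-r_{i+1})=0$ and
$$\sum r_i^2(r_{i-1}-r_{i+1})+\sum r_ir_{i+1}(r_{i-1}-r_{i+1}+r_i-r_{i+2})=0.$$
Thus $Q(r(t))\le e^{2L}Q(r^0)$. Now $Q$ vanishes exactly on vectors supported within two adjacent sites. By compactness, if $r^0$ is close enough to a vertex of the simplex, then $r(t)$ always lies in one of the zones.

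(a) On the closure of $\mathcal E_i$, both $r_i$ and $r_{i+1}$ are at least $3\varepsilon/4$, and the other coordinates sum to at most $\varepsilon/4$. These closures are therefore disjoint, and the only other zones they meet are $\mathcal V_i$ and $\mathcal V_{i+1}$. During $I$,
$$\tfrac{a\varepsilon}8\le\tfrac d{dt}\log r_{i+1}\le2a\ \text{ on }\mathcal V_i\cup\mathcal E_i,\qquad\tfrac d{dt}\log r_i\le-\tfrac{a\varepsilon}8\ \text{ on }\mathcal E_i .$$
So $\mathcal E_i$ is entered only from $\mathcal V_i$ and left only into $\mathcal V_{i+1}$. Crossing $\mathcal V_i\cup\mathcal E_i$ takes time at most $8\log(1/\pi)/(a\varepsilon)$. During a complete visit to $\mathcal V_i$, the coordinate $r_{i+1}$ grows from at most $\varepsilon/4$ to at least $3\varepsilon/4$. This takes time at least $1/(2a)$.

(b) Integrating the equation gives $|\int_Ib(r_{i-1}-r_{i+1})|\le\log(1/\pi)+L$. Since $M$ is odd, steps of size two connect all sites. Hence $\int_Ibr_i\le a|I|/M+M(\log(1/\pi)+L)$. Use $b\ge a/2$ and take $\Delta$ large. ∎

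### C.2 The game

Rescaling time, we assume $\alpha=1$. Dilating the torus changes $\gamma$ and the $C^s$ norm only by fixed factors. So we may work on a flat torus $\mathbb T$, of size depending only on $d$, that contains three disjoint closed balls:

- the ball $\Omega'$, concentric with $\Omega$ and of three times its radius;
- a unit ball $B_0$, the *guard*;
- the unit ball around a point $x^\circ$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in the closed unit ball and equal to $1$ on the half ball. For a ball $B$, let $\chi_B$ be the corresponding rescaled function.

For $n\ge1$, choose an odd $M_n$ between $100(N^n+3)$ and $101(N^n+3)$. *Block $n$* consists of $M_n$ disjoint closed balls $B_{n,i}$, $i\in\mathbb Z/M_n$, called *cells*. They have radius $c_d\lambda^n$ and lie in the shell $4^{-n}<|x-x^\circ|<2\cdot4^{-n}$. They fit for a small $c_d>0$, since $\lambda\le N^{-1/d}/4$. Each cell contains a concentric ball $B'_{n,i}$ of less than half its radius, called its *core*.

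Write $\chi_{n,i}=\chi_{B_{n,i}}$, $\zeta_{n,i}=\chi_{B'_{n,i}}$ and $\chi_0=\chi_{B_0}$. Extend the family of Proposition 1 by setting $W_{n,i}=W_{n,0}$ for $N^n+2\le i<M_n$.

The remaining parameters are the core volumes, a constant $K$, heights $1=H_0>H_1>\cdots\to0$, levels $\phi_n>0$, and speeds $a_n>0$. Define
$$H(x)=1-\sum_{n\ge0}(H_n-H_{n+1})\,\chi\big(4^n(x-x^\circ)\big).$$
Then $H=H_n$ on the $n$-th shell, $H\ge H_n$ where $|x-x^\circ|\ge4^{-n}$, and $H(x^\circ)=0$. Put
$$\begin{aligned}\Phi&=H+(V-1)-(1-\phi_0)\chi_0-\sum_{n,i}(H_n-\phi_n)\zeta_{n,i},\\ f(x,y)&=\Phi(x)+K\chi_{\Omega'}(x)\chi_0(y)+\sum_{n,i}\big(W_{n,i}(x)+a_n\chi_{n,i-1}(x)\big)\chi_{n,i}(y),\\ \ell(x,y)&=f(x,y)-f(y,x).\end{aligned}$$
We have $\ell(x,x^\circ)=\Phi(x)$ and $\min\Phi=-1$. Hence $\mathrm{NI}(\delta_{x^\circ},\delta_{x^\circ})=2$.

### C.3 Choice of parameters

Let $\eta=1/100$ and $v_0=2^{-d}|B_0|\le1$. The following constants depend only on $d$:
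$$A=\frac{2|\Omega'|}{v_0},\quad R_0=2|\Omega'|+e^{4A}|\mathbb T|,\quad K=\frac{2(|B_0|+2+eR_0)}{v_0},\quad\Lambda_0=2^de^{8KA}.$$
Put $A'=2^d+4A+1$. For $n\ge1$ put $L_n=2(dM_n+4A+1)$ and $\Lambda_n=e^{L_n}$. Each of the following steps is completed for all $n$ before the next begins.

**1.** Take $\varepsilon_n\le8^{-n}$ and $\tau_n$ from Proposition 1, and put $\varepsilon_0=1$. Take $r^{0,n}$ and $\Delta_n$ from Lemma 6 with data $(M_n,L_n,\varepsilon_n)$.

**2.** Give the core $B'_{n,i}$ volume $v_nr^{0,n}_i$. Choose $v_n$ recursively, so small that the cores fit and
$$6\Lambda_0\Lambda_{n-1}\Lambda_nv_n^{\eta/2}\le\varepsilon_{n-1}\varepsilon_nv_{n-1}.\tag{5}$$
In particular, $\Lambda_nv_n\le\Lambda_{n-1}v_{n-1}/2$.

**3.** Choose $H_n$ decreasing, with $H_n\big(4^{nd}\|\chi\|_{C^d}+\sum_i\|\zeta_{n,i}\|_{C^d}\big)\le2^{-n}$ for $n\ge1$. Let $n(x)$ be the least $n\ge1$ with $|x-x^\circ|>4^{-n}$, and set
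$$R(t)=2|\Omega'|e^{-t/4}+e^{4A}\int_{\mathbb T}e^{-H_{n(x)}t/2}\,dx .$$
This function decreases from $R_0$ to $0$.

**4.** With $j_n=2^de^{8A}|\mathbb T|/v_n$, choose $a_n$ so small that
$$a_n\le\frac1{2\tau_n},\qquad a_nj_n\le\frac{H_n}2,\qquad a_n\sum_i\|\chi_{n,i-1}\otimes\chi_{n,i}\|_{C^d}\le2^{-n}.$$
In particular, $a_n\le H_n/8$.

**5.** Choose times $T_1,T_2,\dots$ recursively and put $\phi_{n-1}=\log(1/v_n)/T_n$. Take $T_n$ so large that
$$\phi_{n-1}\le\frac{H_{n-1}}8,\qquad T_n\ge\frac{2\Delta_n}{\eta a_n},\qquad T_n\ge\frac{16A'}{a_n\varepsilon_n},\qquad3\Lambda_nR(T_n)\le\varepsilon_nv_nv_{n+1}^2.\tag{6}$$
For $n=1$, require also $R(1/\phi_0)\le v_1$. For $n\ge2$, require also $T_n\ge2T_{n-1}$ and $\phi_{n-1}\le\eta\phi_{n-2}/4$.

**Regularity.** The product estimate in Hölder spaces and Proposition 1(a) give
$$\|W_{n,i}\otimes\chi_{n,i}\|_{C^s}\le C\big(\|W_{n,i}\|_{C^s}+\|W_{n,i}\|_\infty\lambda^{-sn}\big)\le C.$$
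These products have disjoint supports and their sum converges uniformly. So the sum has $C^s$ norm at most $2C$. The other series converge in $C^d$ by steps 3 and 4. Hence $\|\ell\|_{C^s}\le C_{d,s}$, independently of $\gamma$.

### C.4 Evolution of the masses

By antisymmetry and uniqueness, $\mu_t=\nu_t$. Write $\langle\varphi\rangle=\int\varphi\,d\mu_t$ and $U_t=V_t+\langle\Phi\rangle$. Give each particle the weight $\exp(-\int_0^tU_u(X_u)\,du)$. Let $\rho_t$ be the image under $X_t$ of Lebesgue measure with these weights. By (2), $\mu_t=\rho_t/Z_t$, where $Z_t=\rho_t(\mathbb T)$. Explicitly,
$$U_t=\begin{cases}V+\sum\langle\chi_{n,i}\rangle W_{n,i}+K\langle\chi_0\rangle\chi_{\Omega'}&\text{on }\Omega',\\ 1-\big(1-\phi_0+K\langle\chi_{\Omega'}\rangle\big)\chi_0&\text{on }B_0,\\ H_n-(H_n-\phi_n)\zeta_{n,i}+\big(a_n\langle\chi_{n,i+1}-\chi_{n,i-1}\rangle-\langle W_{n,i}\rangle\big)\chi_{n,i}&\text{on }B_{n,i},\\ H&\text{elsewhere.}\end{cases}$$
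The gradient of $U_t$ vanishes on the boundaries of $\Omega$, $\Omega'$, the guard, the cells and the cores. It also vanishes on the spheres $|x-x^\circ|=4^{-n}$. No particle crosses any of these surfaces.

We use a continuity argument. Assume that
$$\rho_t(\Omega')\le2|\Omega'|e^{-t/4}\qquad\text{for }0\le t\le t^*.\tag{7}$$
We will prove the same bound without the factor $2$. Until then, all times lie in $[0,t^*]$.

**The guard.** Particles in the half ball of $B_0$ do not move. Their common weight $\omega(t)$ is at least $e^{-\phi_0t}\ge e^{-t/8}$, and no particle in $B_0$ is heavier. So (7) gives $\mu_t(\Omega')\le Ae^{-t/8}$. Consequently,
$$|\langle W_{n,i}\rangle|\le\tfrac A2e^{-t/8},\qquad m_0(t):=\rho_t(B_0)\le|B_0|\,\omega(t)\le\Lambda_0v_0e^{-\phi_0t}.\tag{8}$$

**The rest.** A particle starting at $x\ne x^\circ$ outside $\Omega'$, $B_0$ and the cores has $U_t\ge H_{n(x)}/2-\frac A2e^{-t/8}$. So the total $\rho_t$-mass outside the guard and the cores is at most $R(t)$.

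**The cores.** Fix $n\ge1$. Let $m_{n,i}=\rho_t(B'_{n,i})$, $m_n=\sum_im_{n,i}$ and $r_i^n=m_{n,i}/m_n$.

A particle in a cell of block $n$ but outside its core has weight at most $e^{4A-(H_n-a_n)t}$. A particle in the half ball of a core has weight at least $e^{-4A-(\phi_n+a_n)t}$. Therefore
$$0\le\langle\chi_{n,i}\rangle-m_{n,i}/Z_t\le j_ne^{-H_nt/2}.\tag{9}$$

In a core, particles descend the fixed potential $y=(H_n-\phi_n)(1-\zeta_{n,i})\ge0$. Put
$$G_i(t)=\int_{B'_{n,i}}e^{-\int_0^ty(X_u)\,du}\,dx.$$
This function is nonincreasing and stays between $2^{-d}|B'_{n,i}|$ and $|B'_{n,i}|$. Hence $\int|\dot G_i/G_i|\le d$. Since $y(X_t)$ is nonincreasing, we have $y(X_t)e^{-\int_0^ty}\le1/t$, and so $|\dot G_i/G_i|\le2^d/t$.

The formula for $U_t$ now gives
$$\tfrac d{dt}\log m_{n,i}=-\phi_n+b(r^n_{i-1}-r^n_{i+1})+\hat\xi_i,\qquad b=a_nm_n/Z_t.$$
By (8), (9) and step 4,
$$|\hat\xi_i|\le|\dot G_i/G_i|+\tfrac A2e^{-t/8}+\tfrac{H_n}2e^{-H_nt/2}.$$
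Thus $\int\max_i|\hat\xi_i|\le L_n/2$ and $|\hat\xi_i|\le A'/t$. Summing over $i$ gives $\frac d{dt}\log m_n=-\phi_n+\sum r^n_i\hat\xi_i$. Hence
$$\Lambda_n^{-1}v_ne^{-\phi_nt}\le m_n(t)\le\Lambda_nv_ne^{-\phi_nt}.\tag{10}$$
Moreover, $r^n$ satisfies the equation of Lemma 6 with $L=L_n$ and $|\xi_i|\le2A'/t$.

### C.5 Succession of the blocks

Let $I_0=[0,(1-\eta)T_1]$ and $I_n=[(1+\eta)T_n,(1-\eta)T_{n+1}]$ for $n\ge1$.

On $I_0$, (5) and (10) give $\sum_{n\ge1}m_n\le2\Lambda_1v_1\le v_1^{1-\eta}\le\omega(t)$. Also $R(t)\le eR_0\,\omega(t)$ for $t\le1/\phi_0$, and $R(t)\le v_1\le\omega(t)$ afterwards. So $Z_t\le(|B_0|+2+eR_0)\,\omega(t)$, which gives
$$K\langle\chi_0\rangle\ge2\quad\text{on }I_0.\tag{11}$$

Let $n\ge1$ and $(1+\eta)T_n\le t\le2T_{n+1}$. Then $e^{-\phi_nt}\ge v_{n+1}^2$ and
$$(\phi_{n-1}-\phi_n)t\ge(1-\tfrac\eta4)(1+\eta)\log\tfrac1{v_n}\ge(1+\tfrac\eta2)\log\tfrac1{v_n}.$$
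By (5), (6), (8) and (10),
$$\frac{R(t)}{m_n}\le\frac{\varepsilon_n}3,\qquad\frac{\sum_{k<n}m_k}{m_n}\le2\Lambda_0\Lambda_nv_n^{\eta/2}\le\frac{\varepsilon_n}3.\tag{12}$$
If $t\in I_n$, then $e^{-\phi_nt}\ge v_{n+1}^{1-\eta}$, so also
$$\frac{\sum_{k>n}m_k}{m_n}\le\frac{2\Lambda_n\Lambda_{n+1}v_{n+1}^\eta}{v_n}\le\frac{\varepsilon_n}3 .$$
Hence $m_n/Z_t\ge1-\varepsilon_n$ on $I_n$. Together with (6), this shows that Lemma 6 applies to $r^n$ on every subinterval of $I_n\cap[0,t^*]$, with $a=a_n$.

### C.6 End of the proof

Fix $t\le t^*$. Call a time $u\le t$ *idle* if, for some $n\ge1$, both $u$ and $u+\Delta_n/a_n$ lie in $I_n$, and $r^n(u)\in\mathcal V_i\cup\mathcal E_i$ for some $N^n+2\le i<M_n$.

**Most times after $I_0$ are idle.** In the remaining zones we have $\sum_{i=0}^{N^n+2}r^n_i\ge1/2$. By Lemma 6(b) and $M_n\ge100(N^n+3)$, these zones occupy at most $|I|/25+\Delta_n/a_n$ of a subinterval $I\subset I_n$. We add the gaps between the intervals $I_n$ and their final parts. By (6) and $T_n\ge2T_{n-1}$, the non-idle times in $[0,t]\setminus I_0$ have measure at most
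$$\frac t{25}+\sum_{n:\,(1-\eta)T_n\le t}\Big(2\eta T_n+\frac{2\Delta_n}{a_n}\Big)\le\frac t{25}+\frac{6\eta t}{1-\eta}.\tag{13}$$

**A particle found in the pit at an idle time is removed for good.** Particles in $\Omega$ solve (3). Here $\theta_{n,i}=\langle\chi_{n,i}\rangle$ for $1\le i\le N^n+1$, and $\theta_{n,0}$ is the sum of $\langle\chi_{n,i}\rangle$ over the other cells of block $n$.

Suppose that a particle is in $P$ at an idle time $u\in I_n$, with $u+\Delta_n/a_n\le t$. From $u$ until the end of the next visit to $\mathcal V_0$, we have $\theta_{n,0}\ge(1-\varepsilon_n)^2\ge1-2\varepsilon_n$. The clock then passes through $\mathcal E_0,\mathcal V_1,\dots,\mathcal V_{N^n+1}$. Each of these visits to a zone $\mathcal V_i$ lasts at least $1/(2a_n)\ge\tau_n$. By Proposition 1(b) and (c), the particle lies in $O$, and so outside $P$, from time $u+\Delta_n/a_n$ on.

Since $\Delta_n/a_n\le\eta T_n\le\eta t$, the idle times at which a given particle is in $P$ form a set of diameter at most $\eta t$.

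**Decay of the mass in $\Omega'$.** Combining this with (13), each particle spends at most
$$\Big(\frac1{25}+\frac6{99}+\frac1{100}\Big)t<\frac t8$$
of the time $[0,t]\setminus I_0$ in $P$. On $\Omega'$ we always have $U\ge-3/2$. We have $U\ge1/2$ outside $P$, and by (11) also on all of $\Omega'$ during $I_0$. So every particle in $\Omega'$ satisfies
$$\int_0^tU_u(X_u)\,du\ge\frac t2-2\cdot\frac t8=\frac t4.$$
Therefore $\rho_t(\Omega')\le|\Omega'|e^{-t/4}$. By continuity, (7) and all its consequences hold for all times.

**Convergence.** Let $(1+\eta)T_n\le t\le(1+\eta)T_{n+1}$. By (12), the cores of the blocks $k\ge n$ carry $\mu_t$-mass at least $1-\varepsilon_n$. They lie within $2\cdot4^{-n}$ of $x^\circ$. Hence $\mu_t=\nu_t\to\delta_{x^\circ}$ weakly. The time averages have the same limit, and the claims about $\mathrm{NI}$ follow by continuity. ∎

## D Proof of Theorem 3

Fix a large integer $\bar n$. In the definitions of $P$, $V$ and $W_{n,i}$, replace $F$ by $F_{\bar n}$. Proposition 1 holds for $n\le\bar n$ with the same proof and constants, since $\|F_{\bar n}-F_n\|_\infty\le11\kappa^n$.

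In Appendix C, keep only the blocks $n\le\bar n$. Set $H_n=H_{\bar n}$ for $n>\bar n$, $\phi_{\bar n}=0$ and $T_{\bar n+1}=\infty$, and read $v_{\bar n+1}$ as $1$ in (6) and in the derivation of (12). The loss is now a finite sum of smooth functions, with the same $C^s$ bound. Moreover, $\mathrm{NI}(\delta_{x^\circ},\delta_{x^\circ})=2(1+H_{\bar n})\ge2$.

Sections C.4 to C.6 apply with $I_{\bar n}=[(1+\eta)T_{\bar n},\infty)$, the sum over later blocks being empty. On this interval, mass at least $1-8^{-\bar n}$ lies within $2\cdot4^{-\bar n}$ of $x^\circ$. Taking $\bar n$ large gives $\mathcal W_1(\mu_t,\delta_{x^\circ})\le\varepsilon$. ∎
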